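\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\mrd}{\mathrm{d}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\bsc}{\boldsymbol{c}}
\newcommand{\bst}{\boldsymbol{t}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\umu}{\underline{\mu}}
\newcommand{\omu}{\overline{\mu}}
\newcommand{\dpp}{\,\Pi(\mrd s)\Pi(\mrd t)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Sharp mean dimension of multiquadric\\ radial basis functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a generalized multiquadric $(a+\Vert\bsx\Vert^2)^p$, $p\ne0,1$, of $d$ independent and identically distributed inputs has mean dimension $1+O(1/d)$ if and only if the inputs have a finite fourth moment, and we find the exact coefficient of $1/d$. For $p<1$ and inputs that need not be identically distributed, we give non-asymptotic upper and lower bounds on the variance at every order of interaction. They reduce the twelve input moments in an upper bound of Hoyt and Owen to four, show that the bound is attained, and prove their conjecture about the logarithm. Heavier tails give slower rates or limits above one, which we compute. For $0<p<1$ the mean dimension is bounded uniformly over all dimensions and all independent inputs, and the best bound is asymptotic to $2\log(1/p)$ as $p\to0$.
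\end{abstract}

\section{Introduction}

A basis for approximation in many variables should be able to represent interactions among them. Radial basis functions (RBFs) $\phi(\Vert\bsx-\bsc\Vert)$ couple all $d$ coordinates of $\bsx$, but the coupling can be very weak. Its strength is measured by the mean dimension $\nu(f)$, the average order of the terms in the ANOVA decomposition of $f$ when each term is weighted by its variance. An additive function has $\nu(f)=1$. This paper is about the generalized multiquadrics $f(\bsx)=(a+\Vert\bsx-\bsc\Vert^2)^p$, which include the multiquadric of \cite{hardy} at $p=1/2$.

Put $z_j=(x_j-c_j)^2$ and $S=a+\sum_jz_j$. For independent inputs and nonzero $p<1$, \citet[Theorem 1]{ho} prove that
\begin{align}\label{eq:ho}
\nu(f)\le1+\frac{(p-1)^2}2\frac{\var(S)}{\e(S)^2}+O(d^{-2}).
\end{align}
They assume uniform bounds on the means, on six central moments and on one negative moment of the $z_j$. With two moments instead of six they obtain $\nu(f)\to1$, without a rate. They also conjecture that the case $p=0$ of~\eqref{eq:ho} describes $\log S$. We know of no later improvement on these results.

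We prove that~\eqref{eq:ho}, with its error term, needs only two moments of $z_j$, and that it is an equality under three. Both statements include $\log S$, and both follow from an inequality for fixed $d$ that covers interactions of all orders. For independent and identically distributed (IID) $z_j$ we settle when the rate $1/d$ holds. For every real $p\ne1$ and every distribution for which the mean dimension is defined, it holds exactly when $\var(z_1)<\infty$.

We then ask what remains when the variance is infinite. In the IID case a finite mean still gives $\nu(f)\to1$, while Cauchy inputs give the inverse multiquadric a limiting mean dimension of $2(4-\pi)/(\pi-2)\approx1.504$. Finally we drop all assumptions other than independence. For $0<p<1$, no choice of dimension, center, shape parameter or input distributions can raise $\nu(f)$ above a constant depending on $p$. That fails for $p\le0$.

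The quantity $\nu(f)-1$ is the relative slack in the inequality of \cite{es}. General bounds on that slack in terms of iterated differences are due to \cite{houdre} and \cite{bh}, and they are our starting point. It is also familiar that the order $k$ part of a smooth statistic of $d$ observations typically has variance of order $d^{-k}$, and our leading constants in the finite variance case are the ones that a formal Taylor expansion suggests. \cite{roustant} bound interactions by cross derivatives. Our argument uses the monotonicity of the derivatives of $y^p$ to compare each interaction directly with a main effect. This avoids expanding the numerator and denominator of $\nu(f)$ separately, which is where \cite{ho} need six moments. Without moments, we use the classical representation of multiquadrics as mixtures of Gaussians \citep{schoenberg,micchelli}, together with the ANOVA of product functions as in \cite{owen}.

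Section~\ref{sec:notation} sets up notation. Section~\ref{sec:main} has the two-sided bounds and the necessary and sufficient condition. Section~\ref{sec:heavy} treats heavy tails and Section~\ref{sec:any} treats arbitrary independent inputs. Section~\ref{sec:disc} notes some consequences and open cases. The longer arguments are placed in appendices.

\section{Notation and elementary results}\label{sec:notation}

Throughout, $z_1,\dots,z_d\ge0$ are independent and not all constant, and $\bsz'$ is an independent copy of $\bsz$. We write $[d]=\{1,\dots,d\}$, $\bsz_u=(z_j)_{j\in u}$ and $\bar z_j=\max(z_j,z_j')$. For $a\ge0$ and $u\subseteq[d]$,
$$S=a+\sum_{j=1}^dz_j\quad\text{and}\quad S_{-u}=a+\sum_{j\notin u}z_j.$$
The symbol $\sim$ joins quantities whose ratio tends to one, and $\e(X;E)$ means $\e(X1_E)$.

\subsection{Radial basis functions}

When $z_j=(x_j-c_j)^2$, a function of $\bsz$ has the same variance components in terms of $\bsz$ as in terms of $\bsx$. Shifting or rescaling $f$ does not change its mean dimension. We therefore work with
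\begin{align}\label{eq:f}
f=\psi_p(S),\quad\text{where}\quad
\psi_p(y)=\begin{cases}(y^p-1)/p,&p\ne0,\\ \log y,&p=0.\end{cases}
\end{align}
For $k\ge1$ the $k$th derivative of $\psi_p$ is $\kappa_ky^{p-k}$, where $\kappa_1=1$ and $\kappa_k=(p-1)(p-2)\cdots(p-k+1)$.

\subsection{ANOVA and mixed differences}

Let $f$ have variance $\sigma^2\in(0,\infty)$ and ANOVA decomposition $f=\sum_{u\subseteq[d]}f_u$ \citep{hoeffding,es}. With $\sigma^2_u=\var(f_u)$, the mean dimension is $\nu(f)=\sigma^{-2}\sum_u|u|\sigma_u^2$. The superset importance of $u$ is $\Upsilon_u^2=\sum_{w\supseteq u}\sigma_w^2$. Define
$$V_k=\sum_{|u|=k}\sigma_u^2\quad\text{and}\quad U_k=\sum_{|u|=k}\Upsilon_u^2=\sum_w\binom{|w|}k\sigma_w^2.$$
Thus $V_k/\sigma^2$ is the fraction of variance at order $k$, and $U_k/\sigma^2$ bounds the fraction at orders $k$ and higher. Comparing coefficients of $\sigma^2_w$ gives
\begin{align}\label{eq:sandwich}
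V_1\le\sigma^2\le U_1=\nu(f)\sigma^2\quad\text{and}\quad V_2\le(\nu(f)-1)\sigma^2\le U_2.
\end{align}
Let $\Delta_jf$ be $f$ minus its value with $z_j$ replaced by $z_j'$, and let $\Delta_u=\prod_{j\in u}\Delta_j$. For $|u|=k\ge1$,
\begin{align}\label{eq:diff}
\Upsilon_u^2=2^{-k}\e\bigl((\Delta_uf)^2\bigr)\quad\text{and}\quad
\sigma_u^2=2^{-k}\e\bigl(\e(\Delta_uf\mid\bsz_u,\bsz_u')^2\bigr).
\end{align}
For these facts see \cite{lo} and \citet[Sections 2 and 3]{bh}.

For $f$ in~\eqref{eq:f}, the mixed difference is an integral over the box $B_u=\prod_{j\in u}[\min(z_j,z_j'),\bar z_j]$. Put
$$G_u(y)=|\kappa_k|\int_{B_u}\Bigl(y+\sum_{j\in u}t_j\Bigr)^{p-k}\rd\bst
\quad\text{and}\quad A_u(y)=2^{-k}\e(G_u(y)^2).$$
Then $\Delta_uf=\pm G_u(S_{-u})$, with a sign that depends only on $(\bsz_u,\bsz'_u)$. So~\eqref{eq:diff} becomes
\begin{align}\label{eq:G}
\Upsilon_u^2=\e(A_u(S_{-u}))\quad\text{and}\quad
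\sigma_u^2=2^{-k}\e\bigl(\e(G_u(S_{-u})\mid\bsz_u,\bsz_u')^2\bigr).
\end{align}
The number $A_u(y)$ is the variance component that $u$ would have if $S_{-u}$ were held fixed at $y$.

\section{Generalized multiquadrics}\label{sec:main}

\subsection{Assumptions on $\bsz$}

Write $\mu_j=\e(z_j)$, $v_j=\var(z_j)$ and $m=\e(S)$. When the variances are finite, our bounds involve
$$\eta=\frac1{m^2}\sum_{j=1}^dv_j,\qquad
\lambda=\frac1{m^2}\sum_{j=1}^d\e\bigl(z_j^2\min(1,z_j/m)\bigr)$$
and
$$M_k=\max_{|u|=k}\e\bigl((S_{-u}/m)^{2p-2k}\bigr).$$
Here $\eta$ is the ratio that appears in~\eqref{eq:ho}. The Lindeberg type quantity $\lambda$ enters only the lower bounds. If $p<1$ and $M_k<\infty$, then $M_1<\infty$ and $\sigma^2<\infty$, since $S\ge S_{-u}$ and $\psi_p(y)^2$ is at most a multiple of $1+y^2+y^{2p-2k}$.

For asymptotics we let $a$ and the distributions of the $z_j$ vary with $d$, subject to
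\begin{align}\label{eq:assume}
\umu\le\mu_j\le\omu,\qquad v_j\le\overline v,\qquad\e\bigl((a+z_j)^{-\gamma}\bigr)\le H
\end{align}
for fixed positive finite constants $\umu,\omu,\overline v,\gamma,H$. The last condition is automatic if $a$ is bounded away from zero. The standing assumptions behind~\eqref{eq:ho} imply~\eqref{eq:assume}, and they also imply a uniform bound on $\e(z_j^3)$.

\subsection{Main results for generalized multiquadrics}

Proposition~\ref{prop:freeze} in Appendix~\ref{app:compare} shows that for $p<1$ and $|u|=k$,
\begin{align}\label{eq:freeze}
A_u(m)\le\sigma_u^2\le\Upsilon_u^2\le M_kA_u(m).
\end{align}
Proposition~\ref{prop:sums} there compares the sums of $A_u(m)$ at different orders. Together they give the following inequality.

\begin{theorem}\label{thm:finite}
Let $p<1$ and $2\le k\le d$. Suppose that the $z_j$ have finite variances and that $M_k<\infty$. With $\epsilon_k=2(k-p)\lambda+(k-1)\max_jv_j/m^2$,
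$$\frac{\kappa_k^2}{k!}\,\frac{(\eta-\epsilon_k)_+^k}{M_1\eta}
\le\frac{V_k}{\sigma^2}\le\frac{U_k}{\sigma^2}
\le\frac{\kappa_k^2}{k!}M_k\eta^{k-1}.$$
In particular, taking $k=2$,
$$\frac{(p-1)^2}2\,\frac{(\eta-\epsilon_2)_+^2}{M_1\eta}\le\nu(f)-1\le\frac{(p-1)^2}2M_2\eta.$$
\end{theorem}
\begin{proof}
By~\eqref{eq:freeze} and Proposition~\ref{prop:sums},
$$U_k\le M_k\sum_{|u|=k}A_u(m)\le\frac{\kappa_k^2}{k!}M_k\eta^{k-1}\sum_{j=1}^dA_{\{j\}}(m),$$
and the last sum is at most $V_1\le\sigma^2$. The same two results give $V_k\ge\kappa_k^2m^{2p}(\eta-\epsilon_k)_+^k/k!$ and $\sigma^2\le U_1\le M_1m^{2p}\eta$. The bounds on $\nu(f)$ follow from~\eqref{eq:sandwich}.
\end{proof}

\begin{remark}
The bounds can be evaluated at a given $d$. For standard Gaussian $\bsx$ and $d>8$, the negative moments of $\chi^2_{(d-2)}$ give
$$\nu(\Vert\bsx\Vert)\le1+\frac{d^2}{4(d-4)(d-6)(d-8)}.$$
\end{remark}

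\begin{theorem}\label{thm:rate}
Let $p<1$, with $p=0$ allowed, and assume~\eqref{eq:assume}. Then as $d\to\infty$,
$$-O(d^{-2}+\lambda)\le\nu(f)-1-\frac{(p-1)^2}2\eta\le O(d^{-2}),$$
and for each fixed $k\ge2$,
$$-O(d^{-k}+d^{2-k}\lambda)\le\frac{V_k}{\sigma^2}-\frac{\kappa_k^2}{k!}\eta^{k-1}\le O(d^{-k}).$$
The implied constants depend only on $p$, $k$ and the constants in~\eqref{eq:assume}. If in addition $\e(z_j^3)$ is uniformly bounded, then
\begin{align}\label{eq:equal}
\nu(f)=1+\frac{(p-1)^2}2\frac{\var(S)}{\e(S)^2}+O(d^{-2}).
\end{align}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:M} in Appendix~\ref{app:compare} gives $M_k=1+O(1/d)$ for each $k\ge1$. Also $\eta=O(1/d)$ and $\epsilon_k=O(\lambda+d^{-2})$. Now apply Theorem~\ref{thm:finite}, using $(\eta-\epsilon_k)_+^k/\eta\ge\eta^{k-1}-k\epsilon_k\eta^{k-2}$. For~\eqref{eq:equal}, note that $\lambda\le m^{-3}\sum_j\e(z_j^3)$.
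\end{proof}

\begin{remark}
The case $p=0$ proves the conjecture in Remark 2 of \cite{ho}. If the $z_j^2$ are only uniformly integrable, then $\lambda=o(1/d)$, and~\eqref{eq:equal} holds with error $o(1/d)$.
\end{remark}

\subsection{A necessary and sufficient condition}

By the \emph{IID setting} we mean that $a\ge0$ is fixed, that $z_1,z_2,\dots$ are IID and not constant, and that $f_d=\psi_p(a+z_1+\dots+z_d)$ is square integrable for some $d=d_0$. The last requirement only says that the mean dimension is defined. It then holds for all $d\ge d_0$, because $f_{d_0}\le f_d\le\max_{j\le d}\psi_p(a+dz_j)$.

\begin{theorem}\label{thm:iff}
In the IID setting, let $p\ne1$ be any real number. Then
$$\nu(f_d)=1+O(1/d)\quad\text{if and only if}\quad\e(z_1^2)<\infty.$$
When this holds, for every $k\ge2$,
$$d(\nu(f_d)-1)\to\frac{(p-1)^2}2\frac{v_1}{\mu_1^2}
\quad\text{and}\quad
d^{k-1}\frac{V_k}{\sigma^2}\to\frac{\kappa_k^2}{k!}\Bigl(\frac{v_1}{\mu_1^2}\Bigr)^{k-1}.$$
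\end{theorem}
\begin{proof}
Suppose that $\e(z_1^2)<\infty$. By Lemma~\ref{lem:iid}(b) in Appendix~\ref{app:iid}, both $d^{k-2p}V_k$ and $d^{k-2p}U_k$ converge to $\kappa_k^2v_1^k\mu_1^{2p-2k}/k!$ for each $k\ge1$. The limits follow from~\eqref{eq:sandwich}. For the converse, if $p>1$ then square integrability of $f_{d_0}$ already forces $\e(z_1^2)<\infty$. The case $p<1$ is Lemma~\ref{lem:necessary}.
\end{proof}

\section{Heavy tailed inputs}\label{sec:heavy}

By Theorem~\ref{thm:iff}, the rate $1/d$ fails when $z_1$ has infinite variance. Here we find what replaces it. Let $\bar F(y)=\Pr(z_1>y)$. We say that $z_1$ has tail index $\alpha$ if $\bar F(ty)/\bar F(y)\to t^{-\alpha}$ as $y\to\infty$, for each $t>0$. The constants are expressed through
$$h(x)=x^\alpha+(1-x)^\alpha\quad\text{and}\quad
\langle g\rangle=\int_0^1g(x)\bigl(x(1-x)\bigr)^{-p-1}\rd x.$$

\begin{theorem}\label{thm:heavy}
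In the IID setting, let $p<1$.
\begin{enumerate}
\item[(a)] If $\mu_1<\infty$, then $\nu(f_d)\to1$ and
$$\nu(f_d)-1\sim\frac d2\,\frac{A_{\{1,2\}}(d\mu_1)}{A_{\{1\}}(d\mu_1)}.$$
\item[(b)] If $z_1$ has tail index $\alpha\in(1,2)$ with $\alpha>2p$, then
$$\nu(f_d)-1\sim\frac{\Gamma(1-\alpha)\Gamma(2\alpha-2p)}{2\Gamma(\alpha-2p)}\,
\frac{\langle(h-1)^2\rangle}{\langle h-1\rangle}\;d\,\bar F(d\mu_1).$$
\item[(c)] If $z_1$ has tail index $\alpha\in(0,1)$ with $\alpha>2p$, then
$$\lim_{d\to\infty}\nu(f_d)=\frac{\langle h-1\rangle}{\langle\psi_{2p/\alpha}(h)\rangle}>1.$$
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:heavy}. In (b), both $\Gamma(1-\alpha)$ and $h-1$ are negative, and the rate is $d^{1-\alpha+o(1)}$.

\begin{remark}
For $p\ge1/2$, square integrability implies $\mu_1<\infty$. So Hardy's multiquadric of IID inputs has $\nu(f_d)\to1$ whenever $\nu(f_d)$ is defined. If the $x_j$ have Student's $t$ distribution with three degrees of freedom and $\bsc=0$, then $\alpha=3/2$ and the rate is $d^{-1/2}$.
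\end{remark}

\begin{remark}
For Cauchy $x_j$ and $f=(1+\Vert\bsx\Vert^2)^{-1/2}$ we have $\alpha=1/2$ and $2p/\alpha=-2$. Substituting $x=\sin^2\theta$ gives $\langle h-1\rangle=4-\pi$ and $\langle\psi_{-2}(h)\rangle=\pi/2-1$. This yields the limit quoted in the introduction.
\end{remark}

\section{Arbitrary independent inputs}\label{sec:any}

Let $\nu^*(p)$ be the supremum of $\nu(\psi_p(S))$ over all $d\ge1$, all $a\ge0$ and all independent $z_j\ge0$ for which $0<\sigma^2<\infty$. The $z_j$ may have very different scales, atoms at zero or infinite means.

\begin{theorem}\label{thm:any}
For $0<p<1$, let $K_p$ be the solution $K>4$ of $K^4e^{-K}=p^2/120$. Then $\nu^*(p)\le K_p+2$. As $p\downarrow0$,
$$\nu^*(p)=2\log(1/p)+O(\log\log(1/p)).$$
For $p\le0$, the supremum in each fixed dimension $d$ equals $d$.
\end{theorem}
\begin{proof}
The upper bound is proved in Appendix~\ref{app:any}, and $K_p=2\log(1/p)+O(\log\log(1/p))$.

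For the lower bound let $p$ be small and define $\ell>1$ by $e^{-\ell}=p^2\ell^2$, so that $\ell=2\log(1/p)+O(\log\log(1/p))$. Take $a=0$ and Bernoulli $z_j$ with mean $\ell/d$. We may use $f=(S/\ell)^p$. Put $P_0=(1-\ell/d)^d$. Keeping only the event $S_{-\{j\}}=0$ in each $\Upsilon^2_{\{j\}}$ gives $U_1\ge\ell^{1-2p}P_0$. Next, $|f-1|\le p\log\ell$ when $1\le S\le\ell$, and $|f-1|\le p(S/\ell-1)$ when $S>\ell$. Therefore
$$\sigma^2\le\e((f-1)^2)\le P_0+p^2(\log^2\ell+1).$$
Letting $d\to\infty$ and then $p\downarrow0$,
$$\nu^*(p)\ge\frac{\ell^{1-2p}}{1+(\log^2\ell+1)/\ell^2}=\ell-o(1).$$

For $p\le0$, take Bernoulli $z_j$ with $\Pr(z_j=0)=\epsilon$. As $a\downarrow0$, the function $\psi_p(S)/\psi_p(a)$ converges on $\{0,1\}^d$ to the indicator of $\bsz=0$. That indicator has mean dimension $d(1-\epsilon)/(1-\epsilon^d)$, which tends to $d$ as $\epsilon\downarrow0$.
\end{proof}

\begin{remark}
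Taking $z_j=|x_j|^q$ and $p=1/q$ for $1<q<\infty$ shows that the Efron--Stein inequality for the norm $\Vert\bsx\Vert_q$ can be reversed, up to a factor depending only on $q$, for any independent coordinates. The best factor is asymptotic to $2\log q$ as $q\to\infty$.
\end{remark}

\section{Discussion}\label{sec:disc}

Under~\eqref{eq:assume}, a multiquadric with $p<1$ has only a fraction $O(d^{1-k})$ of its variance at orders $k$ and above. That bound is uniform as $a$ grows, so tuning the shape parameter does not help. Theorem~\ref{thm:any} shows that for $0<p<1$, even arbitrary transformations of the individual coordinates cannot make the mean dimension large. Inverse multiquadrics behave differently. Like the Gaussian RBFs in \cite{ho}, they can have mean dimension close to $d$, although only for inputs that violate~\eqref{eq:assume}.

Some questions remain. We have treated $p>1$ only for IID inputs. Theorem~\ref{thm:heavy} gives no explicit constants at the boundary indices $\alpha\in\{1,2,2p\}$. Theorem~\ref{thm:any} gives $\nu^*(1/2)\le20$, and we expect the true value to be much smaller.

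\begin{thebibliography}{99}
\bibitem[Bingham et al.(1987)]{bgt}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem[Bousquet and Houdr\'e(2019)]{bh}
O.~Bousquet and C.~Houdr\'e. Iterated jackknives and two-sided variance inequalities. arXiv:1912.12776, 2019.
\bibitem[Efron and Stein(1981)]{es}
B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Annals of Statistics}, 9:586--596, 1981.
\bibitem[Hardy(1971)]{hardy}
R.~L. Hardy. Multiquadric equations of topography and other irregular surfaces. \emph{Journal of Geophysical Research}, 76:1905--1915, 1971.
\bibitem[Hoeffding(1948)]{hoeffding}
W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19:293--325, 1948.
\bibitem[Houdr\'e(1997)]{houdre}
C.~Houdr\'e. The iterated jackknife estimate of variance. \emph{Statistics and Probability Letters}, 35:197--201, 1997.
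\bibitem[Hoyt and Owen(2023)]{ho}
C.~Hoyt and A.~B. Owen. Mean dimension of radial basis functions. arXiv:2302.09689, 2023.
\bibitem[Liu and Owen(2006)]{lo}
R.~Liu and A.~B. Owen. Estimating mean dimensionality of analysis of variance decompositions. \emph{Journal of the American Statistical Association}, 101:712--721, 2006.
\bibitem[Maurer(2003)]{maurer}
A.~Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{Journal of Inequalities in Pure and Applied Mathematics}, 4, Article 15, 2003.
\bibitem[Micchelli(1986)]{micchelli}
C.~A. Micchelli. Interpolation of scattered data: distance matrices and conditionally positive definite functions. \emph{Constructive Approximation}, 2:11--22, 1986.
\bibitem[Owen(2003)]{owen}
A.~B. Owen. The dimension distribution and quadrature test functions. \emph{Statistica Sinica}, 13:1--17, 2003.
\bibitem[Roustant et al.(2014)]{roustant}
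O.~Roustant, J.~Fruth, B.~Iooss, and S.~Kuhnt. Crossed-derivative based sensitivity measures for interaction screening. \emph{Mathematics and Computers in Simulation}, 105:105--118, 2014.
\bibitem[Schoenberg(1938)]{schoenberg}
I.~J. Schoenberg. Metric spaces and completely monotone functions. \emph{Annals of Mathematics}, 39:811--841, 1938.
\end{thebibliography}

\appendix

\section{Comparison of variance components}\label{app:compare}

This appendix proves the three propositions used in Theorems~\ref{thm:finite} and~\ref{thm:rate}.

\begin{proposition}\label{prop:freeze}
Let $|u|=k\ge1$ with $k>p$, and put $r=2(k-p)$. For $0<y\le y'$,
\begin{align}\label{eq:scale}
A_u(y')\le A_u(y)\le(y'/y)^rA_u(y').
\end{align}
If $m<\infty$, then $A_u(m)\le\sigma_u^2$. If also $M=\e((S_{-u}/m)^{-r})<\infty$, then $\Upsilon_u^2\le MA_u(m)$.
\end{proposition}
\begin{proof}
Equation~\eqref{eq:scale} follows from $1\le(y'+t)/(y+t)\le y'/y$ for $t\ge0$. The function $G_u$ is convex and nonincreasing, and $\e(S_{-u})\le m$. So Jensen's inequality gives $\e(G_u(S_{-u})\mid\bsz_u,\bsz_u')\ge G_u(m)$, and then $\sigma_u^2\ge A_u(m)$ by~\eqref{eq:G}.

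Jensen's inequality also shows that $M\ge1$. For $t\ge0$, the function $\xi\mapsto(\xi^{-1/r}+t)^{-r}$ has derivative $(1+t\xi^{1/r})^{-r-1}$ and is therefore concave. Evaluating it at $\xi=S_{-u}^{-r}$ and taking expectations,
$$\e\bigl((S_{-u}+t)^{-r}\bigr)\le(mM^{-1/r}+t)^{-r}\le M(m+t)^{-r}.$$
Minkowski's integral inequality now gives
$$\e\bigl(G_u(S_{-u})^2\mid\bsz_u,\bsz_u'\bigr)^{1/2}
\le|\kappa_k|\int_{B_u}M^{1/2}\Bigl(m+\sum_{j\in u}t_j\Bigr)^{-r/2}\rd\bst=M^{1/2}G_u(m).$$
Square this and take expectations.
\end{proof}

\begin{proposition}\label{prop:sums}
Let $p<1$ and let the $z_j$ have finite variances. Then $\sum_jA_{\{j\}}(m)\le m^{2p}\eta$, and for $2\le k\le d$,
$$\frac{\kappa_k^2}{k!}m^{2p}(\eta-\epsilon_k)_+^k\le\sum_{|u|=k}A_u(m)
\le\frac{\kappa_k^2}{k!}\eta^{k-1}\sum_{j=1}^dA_{\{j\}}(m).$$
\end{proposition}
\begin{proof}
The first claim follows from $G_{\{j\}}(m)\le m^{p-1}|z_j-z_j'|$. For $i\in u$ we have $(m+\sum_{j\in u}t_j)^{p-k}\le m^{1-k}(m+t_i)^{p-1}$, and so by independence
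$$A_u(m)\le\kappa_k^2A_{\{i\}}(m)\prod_{j\in u\setminus\{i\}}\frac{v_j}{m^2}.$$
Sum this over all pairs $(u,i)$ with $i\in u$ and $|u|=k$. Each $u$ is counted $k$ times, and for fixed $i$ the products sum to at most $\eta^{k-1}/(k-1)!$. This gives the upper bound.

For the lower bound put $r=2(k-p)>1$. On $B_u$ we have $m+\sum_{j\in u}t_j\le m\prod_{j\in u}(1+\bar z_j/m)$. Hence $A_u(m)\ge\kappa_k^2m^{2p}\prod_{j\in u}b_j$, where
$$b_j=\frac1{2m^2}\e\bigl((z_j-z_j')^2(1+\bar z_j/m)^{-r}\bigr)\le\frac{v_j}{m^2}.$$
Since $1-(1+t)^{-r}\le r\min(1,t)$ and $|z_j-z_j'|\le\bar z_j$,
$$\frac{v_j}{m^2}-b_j\le\frac r{2m^2}\e\bigl(\bar z_j^2\min(1,\bar z_j/m)\bigr)\le\frac r{m^2}\e\bigl(z_j^2\min(1,z_j/m)\bigr).$$
Thus $\sum_jb_j\ge\eta-r\lambda$. Finally, choosing $k$ distinct indices one at a time,
$$k!\sum_{|u|=k}\prod_{j\in u}b_j\ge\Bigl(\sum_jb_j-(k-1)\max_jb_j\Bigr)_+^k\ge(\eta-\epsilon_k)_+^k,$$
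which gives the lower bound.
\end{proof}

The use of geometric means in the next proof follows Appendix A of \cite{ho}.

\begin{proposition}\label{prop:M}
Under~\eqref{eq:assume}, $M_k=1+O(1/d)$ for each $p<1$ and $k\ge1$.
\end{proposition}
\begin{proof}
We know that $M_k\ge1$. Fix $|u|=k$, and put $r=2(k-p)$ and $W=S_{-u}/m$. Taylor's theorem on $[1/2,\infty)$ shows that for all $w>0$,
$$w^{-r}\le1+r(1-w)+r(r+1)2^{r+1}(w-1)^2+w^{-r}1_{w<1/2}.$$
Both $1-\e(W)$ and $\e((W-1)^2)$ are $O(1/d)$, uniformly in $u$. It remains to bound $\e(W^{-r};W<1/2)$.

A sum $T$ of independent nonnegative $z_j$ satisfies $\Pr(T\le\e(T)-t)\le\exp(-t^2/(2\sum_j\e(z_j^2)))$ for $t>0$ \citep{maurer}. For large $d$ we have $\e(W)\ge3/4$, and taking $t=m/4$ gives
$$\Pr(W<1/2)\le\exp\Bigl(-\frac{d\umu^2}{32(\omu^2+\overline v)}\Bigr).$$
With $n=d-k$ we have $S_{-u}\ge n^{-1}\sum_{j\notin u}(a+z_j)\ge\prod_{j\notin u}(a+z_j)^{1/n}$. So $\e(S_{-u}^{-2r})\le H^{2r/\gamma}$ once $n\ge2r/\gamma$. Because $1/W\le1+d\omu/S_{-u}$, it follows that $\e(W^{-2r})=O(d^{2r})$. By the Cauchy--Schwarz inequality, $\e(W^{-r};W<1/2)$ is exponentially small.
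\end{proof}

\section{Laplace transforms}\label{app:laplace}

The formulas here hold for $p<1$ and need no moments beyond $\sigma^2<\infty$. For $s,t\ge0$ let $L_j(s)=\e(e^{-sz_j})$ and
\begin{align}
C_j(s,t)&=L_j(s+t)-L_j(s)L_j(t)\notag\\
&=\tfrac12\e\bigl(|e^{-sz_j}-e^{-sz_j'}|\,|e^{-tz_j}-e^{-tz_j'}|\bigr).\label{eq:C}
\end{align}
Since $|e^{-sz_j}-e^{-sz_j'}|/s$ is the integral of $e^{-sx}$ between $z_j$ and $z_j'$, the ratio $C_j(s,t)/(st)$ is nonincreasing in each argument. Define the measure $\Pi(\mrd s)=s^{-p-1}e^{-as}\rd s/\Gamma(1-p)$. Integrals without limits are over $(0,\infty)$.

\begin{proposition}\label{prop:laplace}
For $p<1$ and $u\ne\varnothing$,
\begin{align}
\sigma_u^2&=\iint\prod_{j\in u}C_j(s,t)\prod_{j\notin u}L_j(s)L_j(t)\dpp,\label{eq:Lu}\\
\sigma^2&=\iint\Bigl(\prod_jL_j(s+t)-\prod_jL_j(s)L_j(t)\Bigr)\dpp,\label{eq:Lvar}\\
U_1&=\iint\sum_jC_j(s,t)\prod_{i\ne j}L_i(s+t)\dpp,\label{eq:LU}\\
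A_u(y)&=\frac1{\Gamma(1-p)^2}\iint e^{-y(s+t)}\prod_{j\in u}C_j(s,t)\,\frac{\mrd s\rd t}{(st)^{p+1}}.\label{eq:LA}
\end{align}
\end{proposition}
\begin{proof}
We have $|\kappa_k|y^{p-k}=\int s^{k-p-1}e^{-sy}\rd s/\Gamma(1-p)$. Integrating over $B_u$,
$$G_u(y)=\frac1{\Gamma(1-p)}\int e^{-sy}\prod_{j\in u}|e^{-sz_j}-e^{-sz_j'}|\,\frac{\mrd s}{s^{p+1}}.$$
Now \eqref{eq:Lu}, \eqref{eq:LU} and \eqref{eq:LA} follow from~\eqref{eq:G}, \eqref{eq:C} and Tonelli's theorem. Summing~\eqref{eq:Lu} over $u\ne\varnothing$ gives~\eqref{eq:Lvar}.
\end{proof}

In the IID setting we drop the subscripts on $L_j$ and $C_j$ and write $\bar L=1-L$. Then $L(s)<1$ and $C(s,t)>0$ for $s,t>0$.

\section{The rate for IID inputs}\label{app:iid}

\subsection{Sufficiency of a finite variance}

\begin{lemma}\label{lem:iid}
In the IID setting, fix $u=[k]$ and let $d\to\infty$.
\begin{enumerate}
\item[(a)] If $\mu_1<\infty$, $k>p$ and $\kappa_k\ne0$, then $\sigma_u^2\sim\Upsilon_u^2\sim A_u(d\mu_1)$.
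\item[(b)] If $\e(z_1^2)<\infty$, then for any $p$, both $(d\mu_1)^{2k-2p}\sigma_u^2$ and $(d\mu_1)^{2k-2p}\Upsilon_u^2$ converge to $\kappa_k^2v_1^k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Proposition~\ref{prop:freeze} gives $\sigma_u^2\ge A_u(a+d\mu_1)$. By~\eqref{eq:scale}, $A_u(y)$ is then finite for all $y>0$, and $A_u(y)\ge y^{-r}A_u(1)>0$ for $y\ge1$, where $r=2(k-p)$.

Fix $0<b<\mu_1$ and $n=\max(d_0,k)$. Let $E_d$ be the event that $z_{n+1}+\dots+z_d<bd$. We have $\Pr(E_d)\le e^{sbd}L(s)^{d-n}$, and $e^{sb}L(s)<1$ for small $s>0$. So $\Pr(E_d)$ is exponentially small. Off $E_d$, $S_{-u}\ge bd$. On $E_d$ we bound $S_{-u}$ below by $a+\sum_{k<j\le n}z_j$, which is independent of $E_d$. As $A_u$ is nonincreasing, \eqref{eq:G} gives
$$\Upsilon_u^2(f_d)\le A_u(bd)+\Pr(E_d)\Upsilon_u^2(f_n)\le\bigl((\mu_1/b)^r+o(1)\bigr)A_u(d\mu_1).$$
Let $b\uparrow\mu_1$, and note that $A_u(a+d\mu_1)\sim A_u(d\mu_1)$ by~\eqref{eq:scale}.

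(b) If $\kappa_k=0$, all the quantities vanish. Otherwise, if $k>p$, then $y^{2k-2p}A_u(y)\to\kappa_k^2v_1^k$ as $y\to\infty$ by monotone convergence, and (a) applies. Suppose that $k\le p$. Square integrability of $f_{d_0}$ gives $\e(z_1^{2p})<\infty$. By the strong law of large numbers,
$$d^{k-p}G_u(S_{-u})\to|\kappa_k|\mu_1^{p-k}\prod_{j\in u}|z_j-z_j'|$$
almost surely. The left side is at most $|\kappa_k|(Y+\sum_{j\in u}\bar z_j)^{p-k}\prod_{j\in u}\bar z_j$, where $Y=\sup_{d>k}S_{-u}/d$. Doob's maximal inequality for the reverse martingale of sample means gives $\e(Y^{2p})<\infty$. The bound is square integrable, because $Y$ and the $\bar z_j$ are independent and $2(p-k)+2\le2p$. The convergence therefore holds in $L^2$. The limit depends only on $(\bsz_u,\bsz_u')$, so both claims follow from~\eqref{eq:G}.
\end{proof}

\subsection{Necessity of a finite variance}

We make no regularity assumption on the tail of $z_1$ here. Infinite variance enters only through the next proposition.

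\begin{proposition}\label{prop:ratio}
If $\e(z_1^2)=\infty$, then $C(s,t)/(\bar L(s)\bar L(t))\to\infty$ as $\max(s,t)\to0$ with $s,t>0$.
\end{proposition}
\begin{proof}
With $g_s=1-e^{-sz_1}$, the ratio equals $\e(g_sg_t)/(\bar L(s)\bar L(t))-1$. If $\mu_1<\infty$, then $\bar L(s)\le s\mu_1$, and $\e(g_sg_t)/(st)\to\infty$ by Fatou's lemma. If $\mu_1=\infty$, then $\bar L(s)/s\to\infty$. So for fixed $b$ we have $\e(g_s;z_1\le b)\le sb=o(\bar L(s))$. Both $g_s$ and $g_t$ increase with $z_1$, so they are nonnegatively correlated given $z_1>b$. Hence
$$\e(g_sg_t)\ge\frac{\e(g_s;z_1>b)\,\e(g_t;z_1>b)}{\bar F(b)}=(1-o(1))\frac{\bar L(s)\bar L(t)}{\bar F(b)}.$$
Now let $b\to\infty$.
\end{proof}

\begin{proposition}\label{prop:theta}
In the IID setting with $p<1$, there is $\theta\in(0,1)$ such that $\int L^{d_0}\bar L^\theta\rd\Pi<\infty$.
\end{proposition}
\begin{proof}
Take $S$ in dimension $d_0$. The integral over $(1,\infty)$ is at most a multiple of $\e\int_1^\infty s^{-p-1}e^{-sS}\rd s$. The inner integral is at most $1/p$ if $p>0$, at most $1+|\log S|$ if $p=0$, and at most $\Gamma(-p)S^p$ if $p<0$. Each bound has finite expectation.

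On $(0,1)$, any $\theta$ works if $p<0$. If $p>0$, put $\beta=\min(2p,1)>p$. Then $\bar L(s)\le s^\beta\e(z_1^\beta)$ with $\e(z_1^\beta)<\infty$, and any $\theta\in(p/\beta,1)$ works. If $p=0$, then $\e(\log^2(1+z_1))<\infty$. So $\bar L(s)\le s^{1/2}+\bar F(s^{-1/2})=O(\log^{-2}(1/s))$ as $s\to0$, and $\theta=3/4$ works.
\end{proof}

\begin{lemma}\label{lem:necessary}
In the IID setting with $p<1$, if $\nu(f_d)=1+O(1/d)$ then $\e(z_1^2)<\infty$.
\end{lemma}
\begin{proof}
Suppose that $\nu(f_d)=1+O(1/d)$ and $\e(z_1^2)=\infty$. Let $\xi_d$ and $\zeta_d$ be the square roots of $\sigma^2_{\{1\}}(f_d)$ and $\sigma^2_{\{1,2\}}(f_d)$. We will show that $\xi_d$ decays more slowly than every power of $d$, and also at least as fast as some power.

We have $V_1\ge(2-\nu(f_d))\sigma^2$ and $V_2\le(\nu(f_d)-1)\sigma^2$. So there is $K<\infty$ such that
\begin{align}\label{eq:zeta}
\zeta_d\le K\xi_d/d\quad\text{for all large $d$.}
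\end{align}
For $g\ge0$, define $\Vert g\Vert$ by
$$\Vert g\Vert^2=\iint g(s)g(t)C(s,t)\dpp
=\frac12\e\Bigl(\Bigl(\int g(s)|e^{-sz_1}-e^{-sz_1'}|\,\Pi(\mrd s)\Bigr)^2\Bigr).$$
The second form shows that the triangle inequality holds. By~\eqref{eq:Lu}, $\xi_d=\Vert L^{d-1}\Vert$, which decreases to zero by dominated convergence, and
$$\zeta_d^2=\iint C(s,t)^2(L(s)L(t))^{d-2}\dpp.$$
Put $\delta_d=\Vert L^{d-1}\bar L\Vert$. Since $L^{d-1}=L^d+L^{d-1}\bar L$,
\begin{align}\label{eq:delta}
\xi_d-\xi_{d+1}\le\delta_d.
\end{align}

Fix $\epsilon>0$. By Proposition~\ref{prop:ratio} there is $s_0>0$ with $\bar L(s)\bar L(t)\le\epsilon^2C(s,t)$ on $(0,s_0]^2$. Outside that square $L(s)L(t)\le L(s_0)$. Therefore
$$\delta_d^2\le\epsilon^2\zeta_d^2+L(s_0)^{d-d_0}\xi_{d_0}^2.$$
Choose $s_1>0$ with $L(s_1)^2>L(s_0)$. Restricting its integral to $(0,s_1]^2$ shows that $\xi_d^2$ is at least a positive multiple of $L(s_1)^{2d}$. So the last term above is $o(\xi_d^2/d^2)$. With~\eqref{eq:zeta} and~\eqref{eq:delta} we get $\xi_{d+1}\ge(1-2\epsilon K/d)\xi_d$ for large $d$. Hence
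\begin{align}\label{eq:slow}
\liminf_{d\to\infty}d^{2\epsilon K}\xi_d>0\quad\text{for every $\epsilon>0$.}
\end{align}

On the other hand, the integrand of $\delta_d^2$ is the product of $C(s,t)(L(s)L(t))^{(d-2)/2}$ and $(L(s)L(t))^{d/2}\bar L(s)\bar L(t)$. The Cauchy--Schwarz inequality gives
$$\delta_d^2\le\zeta_d\int L^d\bar L^2\rd\Pi
\le\zeta_d\Bigl(\max_{0\le x\le1}(1-x)^{d-d_0}x^{2-\theta}\Bigr)\int L^{d_0}\bar L^\theta\rd\Pi,$$
with $\theta$ from Proposition~\ref{prop:theta}. The maximum is $O(d^{\theta-2})$, and $\zeta_d=O(1/d)$ by~\eqref{eq:zeta}. Thus $\delta_d=O(d^{(\theta-3)/2})$. Summing~\eqref{eq:delta} yields $\xi_d\le\sum_{n\ge d}\delta_n=O(d^{-(1-\theta)/2})$, which contradicts~\eqref{eq:slow}.
\end{proof}

\section{Rates and limits for heavy tails}\label{app:heavy}

Here we prove Theorem~\ref{thm:heavy}.

\subsection{Finite mean}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}(a)]
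The asymptotic formula follows from Lemma~\ref{lem:iid}(a) with $k=1,2$ and from~\eqref{eq:sandwich}. To see that it tends to zero, write $G=G_{\{1\}}$. Then $G_{\{1,2\}}(y)=|G(y+z_2)-G(y+z_2')|$, and so
$$A_{\{1,2\}}(y)=\tfrac12\e\bigl(\var(G(y+z_2)\mid z_1,z_1')\bigr)\le\tfrac12\e\bigl((G(y)-G(y+z_2))^2\bigr).$$
Since $(1+z_2/y)^{p-1}G(y)\le G(y+z_2)\le G(y)$,
$$y\,\frac{A_{\{1,2\}}(y)}{A_{\{1\}}(y)}\le\e\bigl(y\min(1,(1-p)z_2/y)^2\bigr).$$
The variable on the right is at most $(1-p)z_2$ and tends to zero as $y\to\infty$. Dominated convergence finishes the proof.
\end{proof}

\subsection{Regularly varying tails}

We use these standard consequences of having tail index $\alpha\in(0,2)$ \citep[Sections 1.5, 1.6 and 8.1]{bgt}. For $0<\beta<\alpha$, Karamata's theorem gives
\begin{align}\label{eq:karamata}
\e(z_1^2;z_1\le y)=O(y^2\bar F(y))\quad\text{and}\quad\e(z_1^\beta;z_1>y)=O(y^\beta\bar F(y))
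\end{align}
as $y\to\infty$, and $\bar F(y)=y^{-\alpha+o(1)}$. If $\alpha<1$, then $\bar L(s)\sim\Gamma(1-\alpha)\bar F(1/s)$ as $s\to0$. In that case Potter's bound provides $s_0>0$ with
\begin{align}\label{eq:potter}
\bar L(rs)\ge\tfrac12r^{\alpha/2}\bar L(s)\quad\text{whenever $r\ge1$ and $rs\le s_0$.}
\end{align}

\begin{lemma}\label{lem:rv}
Let $z_1$ have tail index $\alpha\in(0,2)$ with $\alpha\ne1$. Take $0<\beta<\alpha$ and $\omega(s)=\max(s,s^{\beta/2})$. For $s,t>0$,
$$\lim_{y\to\infty}\frac{C(s/y,t/y)}{\bar F(y)}=\Gamma(1-\alpha)\bigl(s^\alpha+t^\alpha-(s+t)^\alpha\bigr).$$
There is $K<\infty$ such that the ratio is at most $K\omega(s)\omega(t)$ for all $s,t>0$ and $y\ge1$.
\end{lemma}
\begin{proof}
Write $C(s/y,t/y)=\e(g(z_1/y))-\bar L(s/y)\bar L(t/y)$ for $g(x)=(1-e^{-sx})(1-e^{-tx})$. The bound follows from $g(x)\le\omega(s)\omega(t)\min(x^2,x^\beta)$ and~\eqref{eq:karamata}.

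For any $\beta'\in(\alpha/2,\min(\alpha,1))$ we have $\bar L(s/y)\bar L(t/y)=O(y^{-2\beta'})=o(\bar F(y))$. The distribution of $z_1/y$, divided by $\bar F(y)$, converges weakly on each $(\epsilon,\infty)$ to the measure $\alpha x^{-\alpha-1}\rd x$. By~\eqref{eq:karamata}, the contribution of $[0,\epsilon]$ to $\e(g(z_1/y))/\bar F(y)$ has upper limit $O(\epsilon^{2-\alpha})$. The required limit is therefore $\int g(x)\alpha x^{-\alpha-1}\rd x$. To evaluate it, write
$$g(x)=(1-e^{-sx})+(1-e^{-tx})-(1-e^{-(s+t)x})$$
and use $\int(1-e^{-sx}-sx1_{\alpha>1})\alpha x^{-\alpha-1}\rd x=\Gamma(1-\alpha)s^\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}(b) and (c)]
Choose $\beta\in(\max(2p,0),\alpha)$, so that $s^{-p-1}\omega(s)$ is integrable at zero. We will use the coordinates $s=rx$ and $t=r(1-x)$. In them $s^\alpha+t^\alpha=r^\alpha h(x)$ and
$$(st)^{-p-1}\rd s\rd t=r^{-2p-1}(x(1-x))^{-p-1}\rd r\rd x.$$

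For (b), replace $(s,t)$ by $(s/y,t/y)$ in~\eqref{eq:LA}. Lemma~\ref{lem:rv} and dominated convergence give, for $k=1,2$,
$$\frac{\Gamma(1-p)^2A_{[k]}(y)}{y^{2p}\bar F(y)^k}\to\Gamma(1-\alpha)^k\,\Gamma(k\alpha-2p)\,\langle(h-1)^k\rangle.$$
Insert this into part (a).

For (c), define $y=y_d$ for large $d$ by $d\bar L(1/y)=1$. Then $y=d^{1/\alpha+o(1)}$, $d\,\Gamma(1-\alpha)\bar F(y)\to1$ and $L(s/y)^d\to e^{-s^\alpha}$. The integrand of~\eqref{eq:Lvar} lies between zero and that of~\eqref{eq:LU}, which is $dC(s,t)L(s+t)^{d-1}$. So the region $s+t>s_0$ contributes at most $dL(s_0)^{d-d_0}\Upsilon^2_{\{1\}}(f_{d_0})=o(y^{2p})$ to either integral.

On the remaining region, replace $(s,t)$ by $(s/y,t/y)$. By Lemma~\ref{lem:rv} and~\eqref{eq:potter}, both integrands are at most a fixed multiple of $\omega(s)\omega(t)\exp(-(s+t)^{\alpha/2}/4)$, which is integrable against $(st)^{-p-1}$. The factor $e^{-a(s+t)/y}\le1$ tends to one. By dominated convergence,
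\begin{align*}
\Gamma(1-p)^2y^{-2p}U_1&\to\Bigl\langle\int(h-1)r^\alpha e^{-r^\alpha}\frac{\mrd r}{r^{2p+1}}\Bigr\rangle
=\frac{\Gamma(1-2p/\alpha)}\alpha\langle h-1\rangle,\\
\Gamma(1-p)^2y^{-2p}\sigma^2&\to\Bigl\langle\int(e^{-r^\alpha}-e^{-hr^\alpha})\frac{\mrd r}{r^{2p+1}}\Bigr\rangle
=\frac{\Gamma(1-2p/\alpha)}\alpha\langle\psi_{2p/\alpha}(h)\rangle.
\end{align*}
The last step uses $e^{-r^\alpha}-e^{-hr^\alpha}=\int_1^hr^\alpha e^{-br^\alpha}\rd b$. The ratio exceeds one, because $h>1$ on $(0,1)$ and $2p/\alpha<1$ imply $0<\psi_{2p/\alpha}(h)<h-1$.
\end{proof}

\section{A bound for arbitrary inputs}\label{app:any}

Here we prove the upper bound in Theorem~\ref{thm:any}. Let $0<p<1$. Absorbing $a$ into $z_1$, we may take $a=0$. Put $\Lambda_j=-\log L_j$, which is concave and nondecreasing with $\Lambda_j(0)=0$. Define
\begin{align*}
D_j(s,t)&=\Lambda_j(s)+\Lambda_j(t)-\Lambda_j(s+t),\\
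\rho_j(s,t)&=1-e^{-D_j(s,t)}=C_j(s,t)/L_j(s+t),
\end{align*}
and $R=\sum_j\rho_j$. By concavity of $\Lambda_j$, these functions are nondecreasing in each argument. They are continuous and they vanish when $st=0$. Write $P=\prod_jL_j$, $P_{-j}=\prod_{i\ne j}L_i$ and
$$N(s,t)=P(s+t)R(s,t)=\sum_jC_j(s,t)P_{-j}(s+t).$$
By~\eqref{eq:LU}, $I=\iint N(s,t)(st)^{-p-1}\rd s\rd t$ equals $\Gamma(1-p)^2U_1\in(0,\infty)$. Let $Q$ be the probability measure with density $N(s,t)(st)^{-p-1}/I$. The integrand of~\eqref{eq:Lvar} is $P(s+t)(1-\prod_j(1-\rho_j))$, and
$$1-\prod_j(1-\rho_j)\ge1-e^{-R}\ge\frac R{1+R}.$$
So for any $K>0$,
\begin{align}\label{eq:Q}
\frac1{\nu(f)}\ge\frac{Q(R\le K)}{1+K}.
\end{align}
We will show that $R$ has an exponential tail under $Q$. The next lemma compares $N$ on either side of a point where $R=1$.

\begin{lemma}\label{lem:pivot}
Let $R(s_0,t_0)=1$ and $b>0$, and put $B=\sum_jC_j(s_0,t_0)P_{-j}(b)$.
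\begin{enumerate}
\item[(a)] If $s\le s_0$, $t\le t_0$ and $s+t\le b$, then $N(s,t)\ge Bst/(s_0t_0)$.
\item[(b)] Let $s\ge s_0$, $t\ge t_0$ and $\theta>0$, and suppose that for every $i$,
\begin{align}\label{eq:incr}
\theta\bigl(D_i(s,t)-D_i(s_0,t_0)\bigr)\le\Lambda_i(s+t)-\Lambda_i(b).
\end{align}
Then $N(s,t)\le BR(s,t)\exp(-\theta(R(s,t)-2))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because $C_j(s,t)/(st)$ and $P_{-j}$ are nonincreasing. For (b), the increment of $\rho_i$ from $(s_0,t_0)$ to $(s,t)$ is at most that of $D_i$. Since $\rho_j\le1$, the increments of $\rho_i$ over $i\ne j$ sum to at least $R(s,t)-2$. Summing~\eqref{eq:incr} over $i\ne j$, and using $L_j(s+t)\le L_j(s_0+t_0)$, we get for every $j$
$$P(s+t)\le L_j(s_0+t_0)P_{-j}(b)\exp(-\theta(R(s,t)-2)).$$
Average these inequalities with the weights $\rho_j(s_0,t_0)$, which sum to one, and multiply by $R(s,t)$.
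\end{proof}

\begin{lemma}\label{lem:tail}
For $K\ge4$, $Q(R>K)\le60K^3e^{-K}/p^2$.
\end{lemma}
\begin{proof}
If $R(t,t)<1$ for all $t$, then $R<1$ everywhere and there is nothing to prove. Otherwise choose $\tau>0$ with $R(\tau,\tau)=1$.

First consider $s,t\ge\tau$. We apply Lemma~\ref{lem:pivot} with $s_0=t_0=\tau$, $b=2\tau/K$ and $\theta=1-2/K$. To check~\eqref{eq:incr}, note that $D_i(s,t)\le\Lambda_i(s+t)$, while concavity gives
\begin{align*}
D_i(\tau,\tau)\ge D_i(b,\tau)&=\Lambda_i(b)-\bigl(\Lambda_i(\tau+b)-\Lambda_i(\tau)\bigr)\\
&\ge\Lambda_i(b)-\frac b{\tau-b}\bigl(\Lambda_i(\tau)-\Lambda_i(b)\bigr).
\end{align*}
Subtracting, and using $\Lambda_i(\tau)\le\Lambda_i(s+t)$ and $1+b/(\tau-b)=1/\theta$, yields~\eqref{eq:incr}. The function $xe^{-\theta x}$ decreases for $x\ge K$, and $\theta(K-2)\ge K-4$. So $N\le BKe^{4-K}$ on the part of this region where $R>K$. That part contributes at most $BKe^{4-K}\tau^{-2p}/p^2$ to $I$. By Lemma~\ref{lem:pivot}(a) on $(0,\tau/K]^2$,
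$$I\ge\frac B{\tau^2}\Bigl(\int_0^{\tau/K}s^{-p}\rd s\Bigr)^2\ge\frac{B\tau^{-2p}}{K^2}.$$
Therefore
\begin{align}\label{eq:case1}
Q(R>K,\ s\ge\tau,\ t\ge\tau)\le K^3e^{4-K}/p^2.
\end{align}

Next fix $s<\tau$ for which $R(s,t)>K$ at some $t$. Since $R(s,\tau)\le1$, there is $t_0\ge\tau$ with $R(s,t_0)=1$. We apply Lemma~\ref{lem:pivot} with $s_0=s$, $b=t_0$ and $\theta=1$. Condition~\eqref{eq:incr} holds for $t\ge t_0$, because
$$D_i(s,t)-D_i(s,t_0)\le\Lambda_i(t)-\Lambda_i(t_0)\le\Lambda_i(s+t)-\Lambda_i(t_0).$$
Part (b) of the lemma, and part (a) at the points $(s/2,t)$ with $t\le t_0/2$, give
$$\int N(s,t)1_{R(s,t)>K}\frac{\mrd t}{t^{p+1}}\le\frac{Ke^{2-K}}pBt_0^{-p}
\quad\text{and}\quad
\int N(s/2,t)\frac{\mrd t}{t^{p+1}}\ge\frac14Bt_0^{-p}.$$
So the first integral is at most $4Ke^{2-K}/p$ times the second. This comparison holds trivially for the other $s<\tau$. The second integral, integrated against $s^{-p-1}\rd s$ over $(0,\infty)$, equals $2^{-p}I\le I$. Hence
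\begin{align}\label{eq:case2}
Q(R>K,\ s<\tau)\le4Ke^{2-K}/p.
\end{align}
By symmetry the same bound holds for $t<\tau$. Adding~\eqref{eq:case1} to twice~\eqref{eq:case2}, and using $8K\le K^3/2$ and $e^4+e^2/2<60$, completes the proof.
\end{proof}

At $K=K_p$, Lemma~\ref{lem:tail} gives $Q(R>K)\le1/(2K)$. Then by~\eqref{eq:Q},
$$\nu(f)\le\frac{1+K_p}{1-1/(2K_p)}\le K_p+2,$$
which is the upper bound in Theorem~\ref{thm:any}.

\end{document}
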